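\documentclass{article}
\usepackage{amsthm,amsmath,amssymb,fullpage}
\usepackage[round,comma]{natbib}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\nn}{{\rm NN}}

\begin{document}

\title{Cluster tree estimation without uniform convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The {\it cluster tree} of a density $f$ on $\R^d$ records how the components of
$\{f \geq \lambda\}$ split as $\lambda$ grows. Chaudhuri, Dasgupta, Kpotufe and
von Luxburg proved that robust single linkage recovers all sufficiently salient
parts of this tree from a finite sample, simultaneously at every level. We give a
short proof of their theorem whose only outside ingredient is the Chernoff bound
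for a binomial. Vapnik--Chervonenkis theory is replaced by the observation that the
radius at which two sample points merge usually lies between its own extreme
quantiles. As a by-product, the number of neighbors that the algorithm needs no
longer depends on the dimension. The same argument handles the $k$-nearest
neighbor estimator.
\end{abstract}

\section{Introduction}

In density-based clustering one observes $n$ independent points from a density $f$
on $\R^d$ and tries to group them according to the connected components of
$\{f \geq \lambda\}$, for all $\lambda$ at once. Robust single linkage does this
with a growing family of graphs on the sample. The main theorem of \citet{CDKL14},
which originates in \citet{CD10}, says that with high probability these graphs
connect every salient cluster and keep it apart from the others.

That statement ranges over uncountably many levels, clusters and separators. The
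original proof therefore starts by controlling the sample in every ball and every
half-ball of $\R^d$. This calls for the relative deviation inequalities of Vapnik
and Chervonenkis, bounds on the VC dimension of both classes, and two lemmas that
convert these into statements about counts.

We show that none of this is needed. A hierarchy on $n$ points is determined by at
most $n^2$ numbers, the radii at which pairs of points merge. Given the positions
of two points, their merge radius is a single random variable, and it is unlikely
to fall outside its extreme quantiles. So it suffices to analyze {\it one} pair of
points at {\it one} radius, using {\it one} path or separator
(Lemma~\ref{lem:pair}). That problem involves just one ball and one half-ball for
each sample point, and a union bound settles it.

The result (Theorem~\ref{thm:main}) has the same range of $\alpha$ and the same
condition on $n$ as the original, and it weakens the requirement on $k$ from order
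$\epsilon^{-2} d \log n \log^2(1/\delta)$ to order $\epsilon^{-2}\log(n/\delta)$.
Section~\ref{sec:analysis} contains the entire proof. A few more lines give the
companion result for $k$-nearest neighbor graphs (Theorem~\ref{thm:knn}).

\section{Definitions and previous work}

Let $f$ be a density on $\R^d$ that vanishes outside a convex set $\X$. One may
always take $\X = \R^d$, so this does not restrict $f$. The sample is
$X_n = \{x_1, \ldots, x_n\}$. We write $B(x,r)$ for a closed Euclidean ball, $v_d$
for the volume of $B(0,1)$, and $f(B)$ for the probability of a set $B$. Logarithms
are natural.

\subsection{The cluster tree}

A {\it path} is a continuous map $P: [0,1] \to \R^d$; the same letter denotes its
image. As in \citet{CDKL14}, a set is called {\it connected} when it contains a
path between any two of its points. The components of the sets
$\{f \geq \lambda\}$, ordered by inclusion, make up the {\it cluster tree} of $f$.

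\subsection{Notion of convergence and previous work}

\citet{H81} calls an estimated hierarchy {\it consistent} if, for any two components
of a level set, the probability that their sample points are enclosed in two
disjoint estimated clusters tends to one. He showed that single linkage fails this
test when $d \geq 2$. Robust single linkage, which refines a proposal of
\citet{W69}, was shown to pass it by \citet{CD10}.

The later finite-sample analyses that we know of also control the sample throughout
space. \citet{KV11} use Chernoff bounds for the nearest neighbor radii of the sample
points, but rely on a VC inequality as well, and assume that $f$ is H\"older
continuous. \citet{BNRSW13}, working on manifolds, use balls centered at sample
points and at the points of a net. The size of the net enters their bound on $k$,
and their connection radius is at least $4r$, where the theorem below allows
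$\sqrt{2}\,r$. \citet{WLR17} treat a variant of DBSCAN by way of sup-norm bounds for
kernel density estimates. \citet{EBW15} compare cluster trees through the heights
at which pairs of points merge, and deduce convergence of robust single linkage in
this sense from the results of \citet{CD10}.

Several of our ingredients are borrowed. The geometry comes from Lemma~4.3 and
Theorem~4.7 of \citet{CDKL14}: a short edge cannot jump over a separator, and a
half-ball allows a step of length $\sqrt{2}\,r$ that makes progress along a path.
Counting points in balls around sample points follows \citet{KV11} and
\citet{BNRSW13}. Conditioning on a point and asking that an adjacent region be
empty is routine for random geometric graphs \citep{P03}. Describing a tree by its
pairwise merges is classical, and is central to \citet{EBW15}. What we contribute is
the reduction in Lemma~\ref{lem:pair}, together with the observation that after it
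only $n$ half-balls matter.

\section{Algorithms and results}

Both estimators take an integer $k \geq 1$ and a number $\alpha \geq 1$. Let
$r_k(x_i)$ be the least $r$ for which $B(x_i,r)$ holds $k$ sample points, counting
$x_i$. At each radius $r \geq 0$, the estimated clusters are the components of a
graph whose nodes are the $x_i$ with $r_k(x_i) \leq r$.

\begin{center}
\fbox{\begin{minipage}{6in}
{\bf Algorithm 1} (robust single linkage). The graph $G_r$ joins nodes $x_i, x_j$
when $\|x_i - x_j\| \leq \alpha r$.

\medskip
{\bf Algorithm 2} ($k$-nearest neighbor graph). The graph $G_r^{\nn}$ joins nodes
$x_i, x_j$ when $\|x_i - x_j\| \leq \alpha \min(r_k(x_i), r_k(x_j))$. A second
variant has $\max$ in place of $\min$.
\end{minipage}}
\end{center}
All these graphs grow with $r$, and either variant of $G_r^{\nn}$ is a subgraph
of $G_r$.

\subsection{A notion of cluster salience}

For $Z \subset \R^d$, let $Z_\sigma$ be the set of points at distance at most
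$\sigma$ from $Z$.

\begin{defn}[\citealp{CD10}]
Sets $A, A' \subset \X$ are {\em $(\sigma,\epsilon)$-separated} if some
$S \subset \X$ meets all paths in $\X$ from $A$ to $A'$ and satisfies
$\sup_{S_\sigma} f < (1-\epsilon) \inf_{A_\sigma \cup A'_\sigma} f$.
\end{defn}

\subsection{Consistency and rate of convergence}

\begin{thm}\label{thm:main}
Let $0 < \delta, \epsilon < 1$, and suppose that
\begin{equation}\label{eq:k}
\sqrt{2} \leq \alpha \leq 2
\qquad\text{and}\qquad
k \ \geq\ \frac{160}{\epsilon^2} \log \frac{n}{\delta}.
\end{equation}
For $\lambda > 0$ define $r(\lambda)$ by
$n \lambda v_d\, r(\lambda)^d = (1+\epsilon/2)k$. With probability at least
$1-\delta$, the following holds simultaneously for all $\sigma > 0$ and all
connected, $(\sigma,\epsilon)$-separated sets $A, A'$ whose level
$\lambda = \inf_{A_\sigma \cup A'_\sigma} f$ satisfies
\begin{equation}\label{eq:n}
n \ \geq\ \frac{k}{v_d (\sigma/2)^d \lambda}\left(1 + \frac{\epsilon}{2}\right).
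\end{equation}
\begin{enumerate}
\item {\em Separation.} No component of $G_{r(\lambda)}$ meets both $A$ and $A'$.
\item {\em Connectedness.} Each of $A \cap X_n$ and $A' \cap X_n$ lies within one
component of $G_{r(\lambda)}$.
\end{enumerate}
\end{thm}

\begin{thm}\label{thm:knn}
The same holds with $G^{\nn}$ in place of $G$, for those $A, A'$ that also satisfy
$k \geq 24 (\Lambda/\lambda) \log (n/\delta)$, where $\Lambda = \sup f$.
\end{thm}

These contain Theorems~3.3 and~3.4 of \citet{CDKL14}, because for $n \geq 2$
$$
\log \frac{n}{\delta} \ \leq\ 3 \log n \,\log \frac{2}{\delta}
\ \leq\ 5 \log n \,\log^2 \frac{2}{\delta}.
$$
In this comparison we read two details of their statements as their proof does.
First, a separator has to block the polygonal paths traced by graph edges, and this
is why we take $\X$ convex. Second, their conditions on $k$ are printed with
$\log(1/\delta)$ but proved with $\log(2/\delta)$; the two differ only by a constant
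factor unless $\delta$ is close to $1$. Nothing true is lost by either reading:
Appendix~\ref{app} shows that the statement fails if either one is dropped.

Taking $\delta = 1/n$, we see that any fixed $(\sigma,\epsilon)$-separated pair of
clusters is resolved with probability tending to one, provided
$k/\log n \to \infty$ and $k/n \to 0$.

\section{Analysis of Algorithm 1}\label{sec:analysis}

We may assume that some pair $A, A'$ satisfies \eqref{eq:n}. Since
$\lambda v_d \sigma^d \leq 1$, this forces $n > 2k$, and then \eqref{eq:k} gives
$n > \epsilon k > 100$. Put $\gamma = \delta/n^4$, so that
$e^{-\epsilon^2 k/40} \leq \gamma$.

\subsection{Reduction to two points}

Write $x_i \sim_r x_j$ if $x_i$ and $x_j$ are nodes in the same component of $G_r$;
we allow $i = j$. Let $\P_{ij}$ denote probability when $x_i$ and $x_j$ are held in
place and the other points are drawn afresh from $f$. The number
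$$ p_{ij}(r) \ =\ \P_{ij}(x_i \sim_r x_j) $$
depends on the sample only through $x_i$ and $x_j$. Whenever it is close to $0$
or $1$, it correctly predicts what happens in the actual sample.

\begin{lemma}\label{lem:pair}
Let $\eta = 3n\gamma$. With probability at least $1-\delta$, for all $i$, $j$ and
all $r \geq 0$,
$$
p_{ij}(r) < \eta \implies x_i \not\sim_r x_j,
\qquad\qquad
p_{ij}(r) \geq 1-\eta \implies x_i \sim_r x_j .
$$
\end{lemma}

\begin{proof}
Fix $i, j$. The graphs grow with $r$ and are defined by non-strict inequalities, so
there is a merge radius $T \in [0,\infty]$ such that $x_i \sim_r x_j$ exactly when
$T \leq r$. Thus $p_{ij}$ is the distribution function of $T$ given $x_i, x_j$. Its
quantiles $Q(u) = \inf\{r: p_{ij}(r) \geq u\}$ satisfy
$Q(u) \leq r \iff p_{ij}(r) \geq u$; in particular they are measurable in
$x_i, x_j$. Both implications therefore hold for every $r$ as soon as
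$$ Q(\eta) \ \leq\ T \ \leq\ Q(1-\eta). $$
By the definition of a quantile, each of these inequalities fails with probability
at most $\eta$. Summing over $i,j$ gives $2n^2\eta = 6\delta/n \leq \delta$.
\end{proof}

It remains to estimate the numbers $p_{ij}(r)$. In doing so we regard $x_i$, $x_j$,
the radius, and any sets or paths as fixed. Only the fresh points are random.

\subsection{Separation}

We use the Chernoff bound \citep[Theorem~2.1]{JLR00} in the following form: if $Z$
is binomial with mean $\mu$, then
$$
\P(Z \leq a) \leq e^{-(\mu-a)^2/(2\mu)} \ \text{ for } 0 \leq a < \mu,
\qquad
\P(Z \geq a) \leq e^{-(a-\mu)^2/(2a)} \ \text{ for } a > \mu .
$$
Call a point $y$ {\it heavy} at radius $r$ if $nf(B(y,r)) \geq (1+\epsilon/2)k$,
and {\it light} if $nf(B(y,r)) \leq (1-\epsilon/2)k$.

\begin{lemma}\label{lem:nodes}
Fix $r$. With $\P_{ij}$-probability at least $1 - n\gamma$, every heavy sample point
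is a node of $G_r$, and no light sample point is.
\end{lemma}

\begin{proof}
Fix an index $l$ and condition on three sample points that include $x_i$, $x_j$ and
$x_l$. The number $Z$ of the other $n-3$ points in $B = B(x_l,r)$ is binomial, with
mean $\mu$ between $nf(B) - 3$ and $nf(B)$. Note that $3 \leq \epsilon k/4$.

If $x_l$ is heavy, then $\mu \geq (1+\epsilon/4)k$, so $x_l$ fails to be a node with
probability at most $\P(Z \leq k) \leq e^{-\epsilon^2 k/40} \leq \gamma$. If $x_l$
is light, then $k - 3 - \mu \geq \epsilon k/4$, so $x_l$ is a node with probability
at most $\P(Z \geq k-3) \leq e^{-\epsilon^2 k/32} \leq \gamma$. Now sum over $l$.
\end{proof}

Let $A, A', \sigma, \lambda$ be as in Theorem~\ref{thm:main}, with separator $S$,
and let $r = r(\lambda)$. Condition \eqref{eq:n} says precisely that
$2r \leq \sigma$. So a ball of radius $r$ centered in $A_r$, $A'_r$ or $S_r$ stays
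inside $A_\sigma$, $A'_\sigma$ or $S_\sigma$, respectively. Since
$(1-\epsilon)(1+\epsilon/2) \leq 1-\epsilon/2$,
\begin{equation}\label{eq:heavy}
\text{all points of $A_r \cup A'_r$ are heavy, and all points of $S_r$ are light.}
\end{equation}

\begin{lemma}\label{lem:sep}
If $x_i \in A$ and $x_j \in A'$, then $p_{ij}(r) \leq n\gamma$.
\end{lemma}

\begin{proof}
A path from $x_i$ to $x_j$ in $G_r$, drawn with straight edges, meets $S$. Its edges
have length at most $2r$, so one of its nodes lies in $S_r$ and is light. By
Lemma~\ref{lem:nodes}, this has probability at most $n\gamma$.
\end{proof}

\subsection{Connectedness}

Slide a ball along a path from $x_i$ to $x_j$. We show that each sample point it
picks up on the way is close to one that it picked up earlier.

\begin{lemma}\label{lem:chain}
Let $P$ be a path from $x_i$ to $x_j$, let $s > 0$, and suppose $f \geq \lambda$ on
$P_s$. With $\P_{ij}$-probability at least $1 - n \exp(-n\lambda v_d s^d/3)$, some
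sequence of sample points in $P_s$ leads from $x_j$ to $x_i$ in steps of length at
most $\sqrt{2}\,s$.
\end{lemma}

\begin{proof}
For $y \in P_s$, let $t(y)$ be the first $t$ with $\|y - P(t)\| \leq s$. If
$t(y) > 0$, put $z = P(t(y))$ and
$$
H(y) \ =\ \{w : \|w - z\| < s,\ (w-z)\cdot(y-z) \geq 0\} \ \subset\ P_s .
$$
Every $w \in H(y)$ satisfies
$$
\|w - y\|^2 \ \leq\ \|w-z\|^2 + \|y-z\|^2 \ \leq\ 2s^2
\qquad\text{and}\qquad t(w) < t(y).
$$
The second claim holds because $\|w - P(t)\| < s$ at $t = t(y)$, and hence also
slightly earlier.

Condition on a sample point $x_l \in P_s$ with $t(x_l) > 0$. Then $H(x_l)$ is a
fixed set of mass at least $\lambda v_d s^d/2$, and at least $n - 3 \geq 2n/3$
points remain to be drawn. They all miss it with probability at most
$\exp(-n\lambda v_d s^d/3)$. So, with the stated probability, each such $H(x_l)$
contains a sample point.

Now start at $x_j$, and while the current point $y$ has $t(y) > 0$, move to a sample
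point in $H(y)$. As $t$ strictly decreases and the sample is finite, we reach a
point with $t = 0$. That point is within distance $s$ of $P(0) = x_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take a sample for which the conclusion of Lemma~\ref{lem:pair} holds, and any
$A, A'$ as in the theorem. They may depend on this sample, because $p_{ij}$ is
computed from a fresh one. Let $r = r(\lambda)$.

If $x_i \in A$ and $x_j \in A'$, then $p_{ij}(r) < \eta$ by Lemma~\ref{lem:sep}, and
so $x_i \not\sim_r x_j$.

If $x_i, x_j \in A$, choose a path $P$ between them in $A$. By
Lemma~\ref{lem:chain} with $s = r$, they are joined through sample points of $A_r$
in steps of length at most $\sqrt{2}\,r \leq \alpha r$, except with
$\P_{ij}$-probability $n e^{-k/3} \leq n\gamma$. By \eqref{eq:heavy} and
Lemma~\ref{lem:nodes}, all sample points of $A_r$ are nodes, except with
$\P_{ij}$-probability $n\gamma$. Hence $p_{ij}(r) \geq 1-\eta$, and so
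$x_i \sim_r x_j$. The same applies to $A'$.
\end{proof}

\section{Analysis of Algorithm 2}

\begin{proof}[Proof of Theorem~\ref{thm:knn}]
Define $\sim_r$ and $p_{ij}$ using $G_r^{\nn}$. The proof of Lemma~\ref{lem:pair} is
unchanged, and Lemma~\ref{lem:sep} persists because $G_r^{\nn}$ is a subgraph of
$G_r$. So we need only show that $p_{ij}(r) \geq 1 - 3n\gamma$ when
$x_i, x_j \in A$ and $r = r(\lambda)$.

Define $s$ by $n\Lambda v_d s^d = k/2$. Then $s \leq r$, and every point is light at
radius $s$. Each of the following fails with $\P_{ij}$-probability at most
$n\gamma$.
\begin{itemize}
\item All sample points of $A_r$ are nodes (Lemma~\ref{lem:nodes} at radius $r$).
\item All sample points have $r_k > s$ (Lemma~\ref{lem:nodes} at radius $s$).
\item Sample points of $A_s$ lead from $x_j$ to $x_i$ in steps of length at most
$\sqrt{2}\,s$ (Lemma~\ref{lem:chain}, as $e^{-k\lambda/(6\Lambda)} \leq \gamma$).
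\end{itemize}
When all three hold, each step is an edge of $G_r^{\nn}$.
\end{proof}

\section{Final remarks}

Lemma~\ref{lem:pair} uses nothing about the estimator except that its clusters are
nested. For any such estimator, a guarantee for two given points at a given level
becomes a guarantee for the whole tree, at the cost of a factor $2n^2$ in the
failure probability. This may shorten the analysis of other hierarchical methods.

We have not revisited the lower bound or the pruning procedure of \citet{CDKL14}.
Nor does our argument address their questions about $\alpha = 1$ and about the
factor $2^d$ in the sample size.

\appendix

\section{Two details of the original statement}\label{app}

The proofs above do not use this appendix. It shows that Theorem~3.3 of
\citet{CDKL14} would be false, for any mapping $r(\cdot)$, without either of the
two readings adopted after Theorem~\ref{thm:knn}. Both examples have $d = 1$.

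\subsection{Paths confined to a nonconvex support}

Let $f = 1/2$ on $\X = [0,2] \setminus \{1\}$, and let $A = [0.2, 0.8]$,
$A' = [1.2, 1.8]$ and $\sigma = 0.1$. No path in $\X$ joins $A$ to $A'$, so
$S = \emptyset$ would be a separator. Fix $\epsilon$ and $\delta < 1/2$, take $k$ of
order $\log n$, and let $n \to \infty$.

If $r \geq 0.1$, then $G_r$ connects the whole sample with probability $1 - o(1)$.
Suppose instead that $r < 0.1$. The sample points of an interval $I$ lie in one
component exactly when they are all nodes and consecutive ones are within
$\alpha r$. This depends only on the sample in $I_r$, so it is as likely for the
translate $I = [0.7,1.3]$ as for $I = A$. Hence if connectedness holds with
probability $1-\delta$, separation fails with probability at least
$1 - \delta - o(1) > \delta$. The definition in \citet{KV11} avoids the problem by
using paths in $\R^d$.

\subsection{Values of $\delta$ near one}

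Take $\epsilon = 1/n$ and $\delta = 1 - n^{-2}$. For large $n$, the condition
$k \geq C\epsilon^{-2} \log n \log^2(1/\delta)$ then admits $k = 1$. Let
$m = \lfloor \sqrt{n} \rfloor$, and cut $[0,1]$ into $[0,1/2]$ and $2m$ further
intervals of equal length. Let $f$ alternate on these between $\lambda$ and
$(1-2\epsilon)\lambda$, starting with $\lambda$. The middle thirds of the $m+1$
denser intervals are pairwise $(\sigma,\epsilon)$-separated for $\sigma = 1/(20m)$,
and \eqref{eq:n} holds.

Since $\lambda^n = O(1)$, it costs only a constant factor to compute probabilities
for a uniform sample. Except with probability $e^{-\Omega(m)}$, each of these
clusters contains a sample point, and the first, $[1/6,1/3]$, contains all points of
rank between $0.2n$ and $0.3n$. Separation and connectedness then force the $m$
longest gaps between consecutive sample points to avoid these ranks. The gaps are
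exchangeable, so this has probability $e^{-\Omega(m)}$, far below $1 - \delta$.

\end{document}
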